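# Free-riders Cannot Hide in Model Aggregation: Identifying Arbitrary Coalitions in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A free-rider joins federated learning without data and uploads counterfeit updates in order to collect the trained model. Known attacks preserve convergence, while known detectors are validated against particular disguises. This leaves open whether some disguise defeats every detector. We settle this question for FedAvg, FedProx and all other schemes driven by the weighted average of the uploads, for arbitrary losses, under a Gaussian model of the clients' noise.

Let $e^{-H}$ be the probability that two learning tasks, drawn independently from a public prior, have an acceptable model in common. We construct a single audit of the uploads with the following property. Suppose there are $n$ clients of equal size and $H\ge 400\,n\log(en)$. Then, for every coalition of up to $n-1$ free-riders and every strategy, with probability at least $1-23e^{-H/(400n)}$, either the final model is unacceptable or the audit names exactly the free-riders. The audit uses no validation data and no trusted client, and it does not alter training. Both the threshold $n\log n$ and the exponent $H/n$ are optimal up to constants. We extend the result to free-riders holding some data and to clipped updates with arbitrary distributions, and we derive a rule for stopping training before an acceptable model is released to an attacker.

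## 1 Introduction

Federated learning allows several institutions to train one model while each keeps its own data. In its most common forms, FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020), a server repeatedly averages locally trained parameters and sends the result to all participants. When the data are rare, as in medical consortia, the resulting model is valuable. A participant may then be tempted to obtain it by only pretending to train.

Such free-riders were studied experimentally by Lin et al. (2019). Fraboni et al. (2021) gave the first theory. Describing local stochastic gradient descent (SGD) as a Gaussian process, they showed that training converges in expectation to the fair clients' model even when free-riders disguise their uploads with noise. They left open the search for optimal disguises and defences. A successful attack must leave the model useful and must also go unnoticed. Their analysis concerns the first requirement, and the question is whether both can be met at once.

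Many detectors have been proposed since. They use weight-evolution statistics (Chen et al., 2022), parameter audits (Wang et al., 2022), privacy attacks (Recasens et al., 2024), simulated attack patterns (Nakamura, 2026) or Shapley values (Guo et al., 2026). They are evaluated on lists of attacks, and a new disguise can defeat an earlier detector, as Nakamura (2026) shows. A second line of work designs incentives under which a rational client prefers to contribute (Chen et al., 2023; Bornstein et al., 2024; Witt et al., 2026), which is a different goal from identifying those who do not. We know of no earlier identification guarantee that covers all data-free strategies and general losses.

Related questions arise in other fields. Sample amplification asks when fabricated samples can pass as real (Axelrod et al., 2020). Expert testing asks how to tell an informed forecaster from an ignorant one, using observed outcomes or the judge's own signal (Al-Najjar and Weinstein, 2008; Hörner and Onuchic, 2026). Alon et al. (2022) identify a single player who deviates from a known random strategy and thereby causes a target to be missed. In our problem the server has no signal of its own, and fair behaviour depends on a task that it does not know. The attackers may form a majority. They learn the task from the broadcasts, and they influence the points at which the fair clients train.

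The contribution of this work is to show that one number controls this problem: the amount $H$ of information in an acceptable model that could not have been guessed beforehand. Once $H$ is of order $n\log n$, every coalition either spoils the model or is identified exactly. The guarantee depends on neither the loss, the number of rounds nor the size of the coalition. Below this order there are FedAvg problems on which no audit succeeds.

Our proof uses several known ideas. These are the representation of a likelihood ratio by a filter (Kailath, 1969), the assignment of blame through likelihood ratios (Alon et al., 2022), two-replica second-moment computations (Talagrand, 2011), and estimation by pairwise tests (Birgé, 2006). The new step is Proposition 2, which says that two different sets of clients cannot both be credible sources of the same informative model.

We state the main theorem in Section 2.3, construct the audit in Section 2.4, and give extensions in Section 2.5. Section 3 establishes optimality. The proofs are in the Appendix.

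## 2 Methods

### 2.1 Federated learning through model aggregation

The clients form a set $I=\{1,\dots,n\}$, and client $j$ declares a sample size $M_j>0$. We write $M_U=\sum_{j\in U}M_j$ and $N=M_I$. At round $t=1,\dots,T$ each client uploads $\theta_j^t\in\mathbb R^d$, and the server publishes

$$\theta^t=\sum_{j\in I}\frac{M_j}{N}\,\theta_j^t .$$

Let $\theta^{<t}$ denote the earlier aggregates. The final model $W$ is any fixed function of $\theta^1,\dots,\theta^T$. All maps and sets are Borel, and logarithms are natural.

The *task* $\omega$ stands for everything the data can reveal, such as their distribution. It is drawn from a prior $\pi$ of full support on a finite set, whose size plays no role in our bounds. The prior represents public knowledge before training. A fair client uploads

$$\theta_j^t=v_\omega^t(\theta^{<t})+M_j^{-1/2}\xi_j^t, \tag{1}$$

where the $\xi_j^t$ are independent standard Gaussian vectors, independent of $\omega$. The mean update $v^t_\omega$ is an **arbitrary** known function of the task and the history. It may describe several epochs on a non-convex loss, a proximal term, server momentum or a learning-rate schedule.

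**Correlated noise and non-iid clients.** Model (1) also covers

$$\theta_j^t=v_\omega^t(\theta^{<t})+M_j^{-1/2}\sum_{u\le t}\Lambda_{tu}(\theta^{<t})\,\xi_j^u, \tag{2}$$

where the matrices $\Lambda_{tu}$ are known, do not depend on $\omega$, and $\Lambda_{tt}$ is invertible. Indeed, the whitened uploads $\hat\theta_j^t=\Lambda_{tt}^{-1}(\theta_j^t-\sum_{u<t}\Lambda_{tu}\hat\theta_j^u)$ satisfy (1) with a new mean. Whitening commutes with averaging, and the original and whitened histories of aggregates determine each other.

In particular, each client may deviate from the common mean update by its own persistent Gaussian field, in addition to non-degenerate SGD noise. If the fields are independent and centred, with a common known covariance scaled by $1/M_j$, then sequential Gaussian conditioning gives (2). Here $\Lambda$ is the block Cholesky factor of the covariance at the visited points. An example is the update of Fraboni et al. (2021),

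$$\theta_j^t=\eta\,\theta^{t-1}+(1-\eta)\,\theta_j^*+\rho\,\zeta_j^t,$$

for equal-sized clients with common $\eta$ and $\rho>0$, and with independent local optima $\theta_j^*\sim\mathcal N(\omega,\Sigma)$.

### 2.2 Formalizing free-rider attacks and audits

The clients split into a non-empty set $J$ of fair clients and a set $K=I\setminus J$ of free-riders. A free-rider uploads

$$\theta_k^t=\varphi_k^t(\theta^{<t},R),$$

where the maps $\varphi_k^t$ are arbitrary and $R$ is shared randomness, independent of $\omega$ and of the fair clients' noise. The coalition may know the prior, the protocol and the audit, and its computing power is unlimited. This includes plain free-riding, additive noise, extrapolation of past models, and training on synthetic data inferred from the broadcasts.

An *audit* is a randomized function of the individual uploads that returns a set $\hat J$. It is given neither $\omega$, nor $|K|$, nor the strategy.

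Each task has a non-empty set $\mathcal W_\omega$ of *acceptable* models, for example those with small test error. Two tasks are *compatible*, written $\omega_1\sim\omega_2$, if $\mathcal W_{\omega_1}\cap\mathcal W_{\omega_2}\neq\emptyset$. We define

$$H=-\log\sum_{\omega_1\sim\omega_2}\pi(\omega_1)\pi(\omega_2). \tag{3}$$

Two examples show the size of $H$.

- If acceptable means within distance $\delta$ of an optimum $\theta^*_\omega$, then $H\ge-\log\sup_w\pi(|\theta^*_\omega-w|\le2\delta)$. For a well-spread prior this is linear in $d$.
- Suppose the task is a uniformly random binary labelling of $p$ equally likely subpopulations, and acceptable means test error at most $\delta<1/4$. Hoeffding's inequality gives $H\ge2p(\frac12-2\delta)^2$, whatever the architecture.

### 2.3 Identification of free-riders

**Theorem 1 (Identification of any coalition).** *In the setting of Sections 2.1 and 2.2, there is an audit such that, for every non-empty $J$, every free-riding strategy and every $m>0$,*

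$$\mathbb P\big(W\in\mathcal W_\omega,\ M_{\hat J\triangle J}\ge m\big)\ \le\ \varepsilon(m):=14\sum_{U\subseteq I:\ M_U\ge m}\exp\Big(-\frac{H\,M_U}{200\,N}\Big).$$

*In particular,*

$$\mathbb P\big(W\in\mathcal W_\omega,\ \hat J\ne J\big)\ \le\ \varepsilon_0:=14\Big[\prod_{j\in I}\big(1+e^{-HM_j/(200N)}\big)-1\Big].$$

The exponent attached to a client is proportional to $HM_j/N$, its declared share of the information in the model. The bound counts both missed free-riders and falsely accused fair clients.

**Corollary 1 (Equal sizes).** *Suppose all sizes are equal, $r\in\{1,\dots,n\}$, and $H\ge400\,n\log(en/r)$. Then*

$$\mathbb P\big(W\in\mathcal W_\omega,\ |\hat J\triangle J|\ge r\big)\le23\,e^{-rH/(400n)}.$$

Thus $H$ of order $n\log n$ suffices for exact identification, and $H$ of order $n$ suffices to classify 99% of the clients correctly.

The restriction to acceptable models cannot be dropped. With two equal clients, a free-rider can imitate a fair client on an independent fictitious task, and the two clients are then interchangeable. Theorem 1 shows that such a strategy forfeits the model the attacker came for.

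### 2.4 Construction of the audit

The audit compares candidate sets of fair clients two at a time. We assume $H>0$, since Theorem 1 is otherwise trivial.

#### 2.4.1 Continuous-time form of the uploads

The server draws independent standard Brownian bridges $b_j^t$ in $\mathbb R^d$ and sets

$$X_j(t-1+s)=\sum_{u<t}\theta_j^u+s\,\theta_j^t+M_j^{-1/2}b_j^t(s),\qquad 0\le s\le1 .$$

For non-empty $S\subseteq I$ let $X_S=\sum_{j\in S}M_jX_j/M_S$.

A *drift* is an $\mathbb R^d$-valued process on $[0,T]$, adapted to these paths and right-continuous with left limits. An example is $v_\omega$, equal to $v_\omega^t(\theta^{<t})$ on $[t-1,t)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T];\mathbb R^d)$.

A *profile* $a=(a_j)$ assigns a drift to each client, and a single drift is identified with the profile that assigns it to everyone. The log-likelihood of $a$ on a set $U$ is

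$$\ell_U(a)=\sum_{j\in U}M_j\Big(\int_0^T a_j\cdot dX_j-\tfrac12\|a_j\|^2\Big).$$

We write $\ell_U(a;s)$ when the integrals stop at time $s$. The *mixture on $U$* of finitely many profiles $a^i$, with constant weights $w_i>0$, is the profile

$$a^*(s)=\frac{\sum_iw_i\,e^{\ell_U(a^i;s)}\,a^i(s)}{\sum_iw_i\,e^{\ell_U(a^i;s)}} .$$

For a candidate $S$, let $c_S$ be the mixture on $S$ of the drifts $v_\omega$ with weights $\pi(\omega)$. Let $\Pi_S$ be the distribution proportional to $\pi(\omega)e^{\ell_S(v_\omega)}$. If $S$ is the fair set, then $c_S$ is the running prediction of the fair drift and $\Pi_S$ is the final posterior. Finally, let $G=\{\omega:W\in\mathcal W_\omega\}$. Any two tasks in $G$ are compatible.

#### 2.4.2 Comparing two candidates

Fix distinct non-empty sets $S,S'$. Put $A=S\setminus S'$, $B=S'\setminus S$ and $C=S\cap S'$, with weights $\alpha=M_A$, $\beta=M_B$ and $\gamma=M_C$. Define

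$$\tau=\frac{H(\alpha+\beta)}{200N},\qquad \kappa=\frac{\gamma}{\alpha+\gamma},\qquad \sigma^2=\gamma(1-\kappa),$$

$$c=c_S,\qquad h_\omega=v_\omega-c,\qquad \ell=\ell_{S\cup S'}.$$

A prime denotes the same object with $S$ and $S'$ exchanged. We use the following profiles on $S\cup S'$.

| profile | on $A$ | on $C$ | on $B$ |
|---|---|---|---|
| $g$ | $c$ | $(c+c')/2$ | $c'$ |
| $a_\omega$ | $c+\kappa h_\omega$ | $c+\kappa h_\omega$ | $v_\omega$ |
| $a'_\omega$ | $v_\omega$ | $c'+\kappa'h'_\omega$ | $c'+\kappa'h'_\omega$ |

Let $\mathcal L$ consist of $g$ and of five mixtures on $S\cup S'$:

- the mixtures of the two families $(a_\omega)$ and $(a'_\omega)$, with weights $\pi(\omega)$;
- the mixtures of the three families $a_{\omega_1}+a_{\omega_2}-g$, $\ a_{\omega_1}+a'_{\omega_2}-g$ and $a'_{\omega_1}+a'_{\omega_2}-g$, indexed by compatible pairs, with weights $\pi(\omega_1)\pi(\omega_2)$.

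The list $\mathcal L$ is unchanged when $S$ and $S'$ are exchanged. Define also

$$D=\sum_{j\in C}M_j(X_j-X_S),\qquad \nu(\omega)=\mathbf 1_G(\omega)\,\pi(\omega)\,e^{\ell(a_\omega)},$$

$$Z=\sum_\omega\nu(\omega)\,e^{\int h_\omega\cdot dD-\sigma^2\|h_\omega\|^2/2},\qquad V=\min_z\sum_\omega\nu(\omega)\,e^{\sigma^2(\|z\|^2-\langle z,h_\omega\rangle)},$$

where $z$ ranges over the linear span of the $h_\omega$.

We say that $S$ is *cleared against* $S'$ if it passes three checks.

- **(C1)** $\Pi_S(G)\ge e^{-\tau}$.
- **(C2)** $\ell_U(a)-\ell_U(c)\le\tau$ for all $a\in\mathcal L$ and $U\in\{S,A\}$.
- **(C3)** $Z\le e^{2\tau}V$.

Check (C1) asks that the uploads of $S$ support the final model. Check (C2) asks that none of six rival forecasts predicts these uploads much better than their own past does. This is what exposes a client who follows information first supplied by others. Check (C3) asks that the contrast $D$ inside $S$ behave like independent noise.

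**Proposition 1 (The fair set is cleared).** *For every non-empty $S'\ne J$, the probability that $W$ is acceptable and $J$ is not cleared against $S'$ is at most $14e^{-\tau}$. The probability that $J$ fails (C2) or (C3) is at most $13e^{-\tau}$, with no condition on $W$.*

**Proposition 2 (Two sets are never both cleared).** *Under any attack, almost surely, no two distinct candidates are cleared against each other. When $S'\subset S$, this remains true if $S$ is exempted from (C1).*

#### 2.4.3 Selecting the output

> **Algorithm 1: Audit of the uploads**
>
> 1. Interpolate the uploads into the paths $X_j$.
> 2. For every non-empty $S$, let $\mathrm{rad}(S)$ be the largest $M_{S\triangle S'}$ over the sets $S'$ against which $S$ is not cleared, or $0$ if there is none.
> 3. Return a set $\hat J$ that minimizes $\mathrm{rad}$, breaking ties in a fixed order.

The last two steps are the selection rule of Birgé (2006).

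### 2.5 Extensions

#### 2.5.1 Free-riders holding some data

An attacker may own a small dataset or a related model, and the server's prior may be inaccurate.

**Corollary 2 (Side information).** *Let the task have law $\tilde\pi$, and let $R$ depend on it, with $(\omega,R)$ independent of the fair clients' noise. Write $\mathcal I(\omega;R)$ for their mutual information. If $0<\varepsilon(m)<1$, the audit built from $\pi$ satisfies*

$$\mathbb P\big(W\in\mathcal W_\omega,\ M_{\hat J\triangle J}\ge m\big)\le\frac{\mathcal I(\omega;R)+\mathrm{KL}(\tilde\pi\|\pi)+\log2}{\log(1/\varepsilon(m))}.$$

In the regime of Corollary 1, take $\tilde\pi=\pi$, and suppose that with probability $1/2$ a coalition gets an acceptable model and has $r$ members accepted. It must then hold at least $rH/(800n)-3$ nats about the task. Up to constants, each accepted identity costs a fair share of the information in the model.

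#### 2.5.2 Arbitrary data distributions

Some assumption on the noise is necessary. Suppose that in a single round each fair client uploads $\omega\in\{\pm1\}^d$ with probability $n^{-1/2}$, and $0$ otherwise. For large $n$ the aggregate reveals $\omega$ with high probability. Yet a free-rider who uploads $0$ changes the law of the uploads by at most $n^{-1/2}$ in total variation, for every $d$.

The server can remove this obstacle by adding noise to clipped updates, as in differentially private training.

**Corollary 3 (Clipped updates).** *Let all sizes be equal. Suppose that, given $\omega$, $R$ and the past, the fair clients' raw updates at round $t$ are iid, have norm at most $\Gamma$, and have an arbitrary law determined by $(\omega,t,\theta^{<t})$. Let the server add independent $\mathcal N(0,\varsigma^2I_d)$ noise to each update on receipt. Then there is an audit such that, for every non-empty $J$ and every strategy,*

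$$\mathbb P\big(W\in\mathcal W_\omega,\ M_{\hat J\triangle J}\ge m\big)\le e^{nT\Gamma^4/\varsigma^4}\sqrt{\varepsilon(m)} .$$

The noise slows training. If the number of rounds is increased in proportion to $\varsigma^2$, as is usual for SGD, the prefactor tends to $1$ as $\varsigma$ grows.

#### 2.5.3 Withholding the model

The checks can also be run before each broadcast, with horizon $t$ and $W=\theta^t$. In *guarded training*, the server halts without releasing $\theta^t$ as soon as some $S\ne I$ is cleared against $I$.

**Corollary 4 (Guarded training).** *In the setting of Theorem 1, if all clients are fair, guarded training completes unchanged with probability at least $1-T\varepsilon_0$. If $K\ne\emptyset$, the probability that an acceptable $\theta^t$ with $t\ge1$ is ever released is at most $14\,T\,e^{-HM_K/(200N)}$.*

This statement concerns the released models themselves. It does not limit what can be computed from earlier, unacceptable ones.

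## 3 Optimality on a FedAvg benchmark

We now show that the orders in Corollary 1 cannot be improved. Take $M_j=1$, $T=80$, $\theta^0=0$ and $W=\theta^T$. Let $\omega$ be uniform on $\{\pm1\}^d$, and let $\mathcal W_\omega=\{w:|w-\omega|\le\sqrt d/2\}$. In each round a fair client makes one SGD step on a quadratic loss, using a fresh sample from $\mathcal N(\omega,nI_d)$:

$$\theta_j^t=\theta^{t-1}-\frac{\theta^{t-1}-\omega-\sqrt n\,\xi_j^t}{t+1}. \tag{4}$$

This has the form (2). The free-riders use the additive disguise of Fraboni et al. (2021), with independent standard Gaussian vectors $\zeta_k^t$:

$$\theta_k^t=\theta^{t-1}+\frac{\sqrt n}{t+1}\,\zeta_k^t . \tag{5}$$

For any audit, let $\mathrm{err}_r$ be the maximum of $\mathbb P(W\in\mathcal W_\omega,\ |\hat J\triangle J|\ge r)$ over coalitions of at most $4r$ clients using (5), including the empty coalition.

**Theorem 2 (Matching lower bounds).** *In this benchmark, $d/8\le H\le d\log2$. For all integers $r\ge1$ and $n\ge64r$, every audit satisfies:*

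1. *if $H\le\frac{n}{640}\log\lfloor\frac n{4r}\rfloor$, then $\mathrm{err}_r\ge\frac25$;*
2. *for every $d$, $\ \mathrm{err}_r\ge\frac14e^{-160\,rH/n}$.*

In the worst case over learning problems, the threshold for making fewer than $r$ mistakes is therefore $H=\Theta(n\log(n/r))$. Well above it, the optimal error probability is $e^{-\Theta(rH/n)}$. In this worst-case sense, the simple disguise (5) is optimal up to constants.

## 4 Conclusion and discussion

We showed that the two aims of a free-rider are incompatible whenever the model carries enough information relative to the number of clients. A coalition of any size that lets training succeed can be identified from the uploads alone. The threshold is most easily met in cross-silo learning, where a few institutions train a large model.

The result is information-theoretic, and we report no experiments. Algorithm 1 enumerates pairs of client sets and pairs of tasks, so it is not efficient, and its constants are not optimized. It requires a prior, a known noise covariance, participation of all clients in every round, and access to the individual uploads. Some description of the attackers' ignorance is unavoidable, because a coalition that knows the task can simulate (1) exactly. It remains open to reach the same threshold in polynomial time for specific model classes, and to treat task-dependent covariances and client sampling.

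## A Complete Proofs for the Audit

### A.1 Preliminaries

Fix $J$ and a strategy. For $j\in J$, the processes

$$\Xi_j(t-1+s)=\sum_{u<t}\xi_j^u+s\,\xi_j^t+b_j^t(s)$$

are independent standard Brownian motions. They are independent of $\omega$, of $R$ and of the free-riders' bridges, and

$$X_j(s)=\int_0^s v_\omega(u)\,du+M_j^{-1/2}\,\Xi_j(s). \tag{6}$$

Let $\mathbb P_0$ be the law of $(R,X)$ when the mean in (1) is replaced by zero and the free-riders' maps are unchanged. Multiplying the Gaussian likelihood ratios of the successive rounds shows that

$$\text{given }\omega,\text{ the law of }(R,X)\text{ has density }e^{\ell_J(v_\omega)}\text{ with respect to }\mathbb P_0. \tag{7}$$

We use the augmented filtration generated by $R$ and the paths. Under $\mathbb P_0$, the processes $\sqrt{M_j}X_j$, $j\in J$, are independent Brownian motions in this filtration. A free-rider's path is, on each round, an independent Brownian bridge plus a line whose slope is known at the start of the round. Hence all the $X_j$ are continuous semimartingales with

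$$d[X_i,X_j]=\mathbf 1_{i=j}\,M_j^{-1}I_d\,ds. \tag{8}$$

By (7), the same holds under the true law.

We use the theorem of Karandikar (1995): there is a single measurable map on pairs of paths that almost surely returns the Itô integral, for every semimartingale and every adapted integrand that is right-continuous with left limits. The audit is therefore one function of the paths, independent of $J$ and of the strategy.

**Lemma 1.** *If $a^*$ is the mixture on $U$ of the profiles $a^i$ with weights $w_i$, then almost surely*

$$\sum_iw_i\,e^{\ell_U(a^i)}=\Big(\sum_iw_i\Big)e^{\ell_U(a^*)}.$$

*Proof.* By (8) and Itô's formula, $E_i(s)=e^{\ell_U(a^i;s)}$ solves $dE_i=E_i\sum_{j\in U}M_j\,a_j^i\cdot dX_j$. So $E=\sum_iw_iE_i$ solves $dE=E\sum_{j\in U}M_j\,a^*_j\cdot dX_j$. Applying Itô's formula to $\log E$ gives the claim. ∎

In particular, for every candidate $S$,

$$\Pi_S(\omega)=\pi(\omega)\,e^{\ell_S(v_\omega)-\ell_S(c_S)}. \tag{9}$$

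By (7), the true law of $(R,X)$ has density $e^{\ell_J(c_J)}$ with respect to $\mathbb P_0$, and $\Pi_J$ is the conditional law of the task given $(R,X)$.

### A.2 Proof of Proposition 1

Here $S=J$.

**Check (C1).** Conditioning on $(R,X)$ gives

$$\mathbb P\big(\omega\in G,\ \Pi_J(G)<e^{-\tau}\big)=\mathbb E\big[\Pi_J(G)\,\mathbf 1\{\Pi_J(G)<e^{-\tau}\}\big]\le e^{-\tau}.$$

**Check (C2).** For any profile $a$,

$$\mathbb E\,e^{\ell_J(a)-\ell_J(c)}=\mathbb E_0\,e^{\ell_J(a)}\le1,$$

because $e^{\ell_J(a;s)}$ is a positive local martingale under $\mathbb P_0$. This treats $U=S$. For $U=A$, apply it to the profile equal to $a$ on $A$ and to $c$ on $C$. By Markov's inequality, each of the twelve conditions in (C2) fails with probability at most $e^{-\tau}$.

**Check (C3).** Let $\bar\Xi=M_J^{-1}\sum_{j\in J}\sqrt{M_j}\,\Xi_j$. Let $\mathcal G$ be the $\sigma$-field generated by the true task, $R$, the free-riders' bridges and the whole path $\bar\Xi$.

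By (6) and induction on the rounds, $X_J$, the aggregates and the free-riders' uploads are $\mathcal G$-measurable. So are $G$, $c$ and every $h_\omega$. Since $B\subseteq K$, and $a_\omega$ gives the same drift to all members of $J$, the weights $\nu$ are also $\mathcal G$-measurable.

By (6), $D=\sum_{j\in C}\sqrt{M_j}\,\Xi_j-\gamma\bar\Xi$. Per coordinate and per unit time, its covariance with $\bar\Xi$ is $\gamma/M_J-\gamma/M_J=0$, and its variance is $\gamma-\gamma^2/M_J=\sigma^2$. Hence $D$ is $\sigma$ times a standard Brownian motion independent of $\mathcal G$. Given $\mathcal G$, the integrals $\int h_\omega\cdot dD$ are therefore Wiener integrals. They are jointly Gaussian and centred, with covariances $\sigma^2\langle h_{\omega_1},h_{\omega_2}\rangle$.

If $G=\emptyset$ or $\sigma=0$, then $Z=V$ and the check is passed. Otherwise, let $z$ be the minimizer defining $V$. It exists and is unique by coercivity and strict convexity, and it is $\mathcal G$-measurable. Put $Y=\int z\cdot dD$. The Cauchy–Schwarz inequality gives

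$$\begin{aligned}
\mathbb E\big[\sqrt Z\,\big|\,\mathcal G\big]^2&\le\mathbb E\big[Ze^{-Y}\big|\,\mathcal G\big]\ \mathbb E\big[e^{Y}\big|\,\mathcal G\big]\\
&=\Big(\sum_\omega\nu(\omega)\,e^{\sigma^2(\|z\|^2/2-\langle z,h_\omega\rangle)}\Big)\,e^{\sigma^2\|z\|^2/2}=V .
\end{aligned}$$

By Markov's inequality, $\mathbb P(Z>e^{2\tau}V)\le e^{-\tau}$. Adding the bounds proves both statements. ∎

### A.3 Proof of Proposition 2

We work on the almost sure event where Lemma 1 and the linearity of the integrals hold for the finitely many profiles involved. Suppose that $S$ and $S'$ are cleared against each other. By symmetry assume $\alpha\ge\beta$, so that $\alpha>0$. Put

$$\Delta=c-c',\qquad L=\ell_S(c)+\ell_B(c'),\qquad L'=\ell_{S'}(c')+\ell_A(c).$$

**Step 1: consequences of (C2).** For $a\in\mathcal L$,

$$\ell(a)-L=[\ell_S(a)-\ell_S(c)]+[\ell_B(a)-\ell_B(c')].$$

The first bracket is at most $\tau$ by (C2) for $S$. The second is at most $\tau$ by (C2) for $S'$, and it vanishes when $a=g$. The same argument applies to $L'$, so

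$$\ell(a)\le\min(L,L')+2\tau\quad(a\in\mathcal L),\qquad \ell(g)\le\min(L,L')+\tau. \tag{10}$$

Expanding the squares gives $\ell(g)=\frac12(L+L')+\frac\gamma8\|\Delta\|^2$. Hence

$$\gamma\|\Delta\|^2\le8\tau. \tag{11}$$

**Step 2: a distribution on $G$ with small mean drift.** Write $h=h_\omega$. Since $(\alpha+\gamma)\kappa=\gamma$,

$$\begin{aligned}
\ell_C(c+h)-\ell_C(c)&=\sum_{j\in C}M_j\int h\cdot dX_j-\gamma\langle h,c\rangle-\tfrac\gamma2\|h\|^2,\\
\ell_S(c+\kappa h)-\ell_S(c)&=\gamma\int h\cdot dX_S-\gamma\langle h,c\rangle-\tfrac{\gamma\kappa}2\|h\|^2 .
\end{aligned}$$

The difference of these two lines is $\int h\cdot dD-\frac{\sigma^2}2\|h\|^2$. Adding $\ell_B(v_\omega)$ and rearranging, we obtain

$$\ell_{S'}(v_\omega)-\ell_{S'}(c')=\ell(a_\omega)-L'+\int h_\omega\cdot dD-\tfrac{\sigma^2}2\|h_\omega\|^2 .$$

By (9), this implies $Z=e^{L'}\Pi_{S'}(G)$. Check (C1) for $S'$ and check (C3) for $S$ now show that $G\ne\emptyset$ and

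$$\log V\ge L'-3\tau. \tag{12}$$

Let $z$ attain the minimum in $V$. Define a probability distribution $\mu$ on $G$, together with two averages, by

$$\mu(\omega)=V^{-1}\nu(\omega)\,e^{\sigma^2(\|z\|^2-\langle z,h_\omega\rangle)},\qquad \bar h=\mathbb E_\mu h_\omega,\qquad f=\mathbb E_\mu\log\frac{\nu(\omega)}{\mu(\omega)}.$$

The first-order condition for $z$ is $\sigma^2(2z-\bar h)=0$. Therefore

$$f=\log V+\tfrac{\sigma^2}4\|\bar h\|^2 .$$

On the other hand, Jensen's inequality, Lemma 1 for the family $(a_\omega)$, and (10) give

$$f\le\log\sum_\omega\pi(\omega)\,e^{\ell(a_\omega)}\le L'+2\tau .$$

Together with (12), these two relations yield

$$f\ge L'-3\tau,\qquad \gamma(1-\kappa)\|\bar h\|^2\le20\tau. \tag{13}$$

Exchanging $S$ and $S'$ produces $\mu'$, $\bar h'$ and $f'$ with

$$f'\ge L-3\tau,\qquad \gamma(1-\kappa')\|\bar h'\|^2\le20\tau. \tag{14}$$

**Step 3: two replicas.** For profiles on $S\cup S'$ let $\langle a,\tilde a\rangle_M=\sum_jM_j\langle a_j,\tilde a_j\rangle$. Since $\ell$ is quadratic,

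$$\ell(a+\tilde a-g)=\ell(a)+\ell(\tilde a)-\ell(g)-\langle a-g,\tilde a-g\rangle_M .$$

Put $p=\mathbb E_\mu a_\omega-g$ and $p'=\mathbb E_{\mu'}a'_\omega-g$. Their values on $(A,C,B)$ are

$$p=\big(\kappa\bar h,\ \ \kappa\bar h+\tfrac12\Delta,\ \ \bar h+\Delta\big),\qquad p'=\big(\bar h'-\Delta,\ \ \kappa'\bar h'-\tfrac12\Delta,\ \ \kappa'\bar h'\big).$$

Let $a^*\in\mathcal L$ be the mixture of the family $a_{\omega_1}+a'_{\omega_2}-g$. By (3), its weights sum to $e^{-H}$. We apply Lemma 1, then the compatibility of all pairs in $G\times G$, and then Jensen's inequality under $\mu\otimes\mu'$:

$$\begin{aligned}
e^{-H+\ell(a^*)}&=\sum_{\omega_1\sim\omega_2}\pi(\omega_1)\pi(\omega_2)\,e^{\ell(a_{\omega_1}+a'_{\omega_2}-g)}\\
&\ge e^{-\ell(g)}\sum_{\omega_1,\omega_2\in G}\nu(\omega_1)\nu'(\omega_2)\,e^{-\langle a_{\omega_1}-g,\ a'_{\omega_2}-g\rangle_M}\\
&\ge\exp\big(f+f'-\ell(g)-\langle p,p'\rangle_M\big).
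\end{aligned}$$

By (10), (13) and (14), it follows that

$$H\le9\tau+\langle p,p'\rangle_M. \tag{15}$$

The same computation for the family $a_{\omega_1}+a_{\omega_2}-g$, under $\mu\otimes\mu$, uses only (10) and (13). It gives

$$H\le9\tau+\langle p,p\rangle_M. \tag{16}$$

**Step 4: the case $\beta\le\gamma$.** Let $\lambda=1-\kappa\in(0,1]$. Using $(\alpha+\gamma)\kappa^2=\gamma\kappa\le\gamma$, we get

$$\begin{aligned}
\langle p,p\rangle_M&=\alpha\kappa^2\|\bar h\|^2+\gamma\|\kappa\bar h+\tfrac12\Delta\|^2+\beta\|\bar h+\Delta\|^2\\
&\le\gamma\big(2\|\bar h\|^2+3\|\bar h\|\|\Delta\|+\tfrac54\|\Delta\|^2\big).
\end{aligned}$$

By (11) and (13), this is at most $(40+3\sqrt{160}+10)\,\tau/\lambda\le88\tau/\lambda$. So (16) gives $H\le97\tau/\lambda$. But

$$\tau\le\frac{2\alpha H}{200(\alpha+\gamma)}=\frac{\lambda H}{100},$$

so $H\le0.97H$, a contradiction.

This case uses neither (14) nor (C1) for $S$. It includes $S'\subset S$, where $\beta=0$, which proves the last statement of the proposition.

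**Step 5: the case $\gamma<\beta\le\alpha$.** Here $\kappa,\kappa'<1/2$. By (13) and (14), both $\gamma\|\bar h\|^2$ and $\gamma\|\bar h'\|^2$ are at most $40\tau$. Using $\alpha\kappa=\gamma(1-\kappa)$ and $\beta\kappa'=\gamma(1-\kappa')$, we get

$$\begin{aligned}
\langle p,p'\rangle_M=\gamma\Big[&\big(1+(1-\kappa)(1-\kappa')\big)\langle\bar h,\bar h'\rangle-\big(1-\tfrac\kappa2\big)\langle\bar h,\Delta\rangle\\
&+\big(1-\tfrac{\kappa'}2\big)\langle\bar h',\Delta\rangle-\tfrac14\|\Delta\|^2\Big].
\end{aligned}$$

By (11), this is at most $(80+2\sqrt{320})\,\tau\le116\tau$. So (15) gives $H\le125\tau\le125H/200$, again a contradiction. ∎

### A.4 Proof of Theorem 1

Suppose $\hat J\ne J$. By Proposition 2, one of these two sets is not cleared against the other. Hence

$$M_{\hat J\triangle J}\le\max\big(\mathrm{rad}(\hat J),\mathrm{rad}(J)\big)=\mathrm{rad}(J).$$

If $M_{\hat J\triangle J}\ge m$, then $J$ is therefore not cleared against some $S'$ with $M_{J\triangle S'}\ge m$. The map $S'\mapsto J\triangle S'$ is injective, so summing Proposition 1 over such $S'$ gives at most $\varepsilon(m)$. Taking $m=\min_jM_j$ gives $\varepsilon_0$. ∎

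### A.5 Proof of Corollary 1

Let $x=e^{-H/(400n)}$, so that $x\le r/(en)\le1/e$. For $i\ge r$ we have $\binom ni\le(en/r)^i\le x^{-i}$. Theorem 1 bounds the probability by

$$14\sum_{i\ge r}\binom ni x^{2i}\le\frac{14\,x^r}{1-1/e}\le23\,x^r. \qquad ∎$$

## B Complete Proofs for the Extensions

We use a standard consequence of the data-processing inequality. For laws $\mathbb Q,\mathbb P$ and an event $E$,

$$\mathbb Q(E)\,\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2. \tag{17}$$

Let $F$ denote the event $\{W\in\mathcal W_\omega,\ M_{\hat J\triangle J}\ge m\}$.

### B.1 Proof of Corollary 2

Let $\mathbb Q$ be the actual law. Let $\mathbb P$ be the law obtained with the same strategy when $\omega\sim\pi$, and $R$ keeps its marginal law but is independent of $\omega$. The two laws agree conditionally on $(\omega,R)$, so

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal I(\omega;R)+\mathrm{KL}(\tilde\pi\|\pi).$$

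Theorem 1 gives $\mathbb P(F)\le\varepsilon(m)$, and (17) concludes. ∎

### B.2 Proof of Corollary 3

Regard the noisy updates as the uploads, and include in $R$ the noise added to the free-riders' updates. Let $\mathbb Q$ be the actual law. Let $\mathbb P$ be the law obtained when each fair raw update $y$ is replaced by its conditional mean $v$. The latter model has the form (2), so its audit satisfies $\mathbb P(F)\le\varepsilon(m)$.

Condition on $\omega$, $R$ and the past. A Gaussian integration shows that the likelihood ratio of one fair upload has second moment under $\mathbb P$ equal to

$$\mathbb E\exp\big((y-v)\cdot(y'-v)/\varsigma^2\big),$$

where $y'$ is an independent copy of $y$. Given $y'$, the exponent is centred and lies in an interval of length at most $4\Gamma^2/\varsigma^2$. By Hoeffding's lemma, the second moment is at most $e^{2\Gamma^4/\varsigma^4}$.

Multiplying over clients and rounds gives $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^{2nT\Gamma^4/\varsigma^4}$. The Cauchy–Schwarz inequality then yields $\mathbb Q(F)\le e^{nT\Gamma^4/\varsigma^4}\sqrt{\mathbb P(F)}$. ∎

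### B.3 Proof of Corollary 4

Couple guarded training with ordinary training, so that the two agree until the server halts.

Suppose $J=I$. If some $S'\ne I$ is cleared against $I$ at horizon $t$, the last statement of Proposition 2 shows that $I$ fails (C2) or (C3) against $S'$. By Proposition 1 and a union bound over $S'$ and $t$, this has probability at most $T\varepsilon_0$.

Suppose $J\ne I$. If an acceptable $\theta^t$ is released, then $J$ was not cleared against $I$ at horizon $t$. For each $t$, Proposition 1 bounds the probability of this event by $14e^{-HM_K/(200N)}$. Summing over $t$ concludes. ∎

## C Complete Proof of Theorem 2

**Value of $H$.** Two tasks are compatible exactly when they differ in at most $d/4$ coordinates. This has probability at least $2^{-d}$ and, by Hoeffding's inequality, at most $e^{-d/8}$.

**Convergence.** Let $\mathbb Q_K$ be the joint law of the task and the uploads when the coalition $K$ uses (5). Assume $|K|\le4r$, so that $x=|K|/n\le1/16$. Put $s_t=\mathbb E_{\mathbb Q_K}|\theta^t-\omega|^2/d$. Averaging (4) and (5) gives $s_0=1$ and

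$$s_t=\frac{(t+x)^2s_{t-1}+1}{(t+1)^2}.$$

If $s_{t-1}\le2/t$, the numerator is at most $2t+4x+2x^2+1\le2t+2$. By induction, $s_t\le2/(t+1)$. Markov's inequality then gives

$$\mathbb Q_K(W\notin\mathcal W_\omega)\le4s_{80}\le\tfrac8{81}<\tfrac1{10}. \tag{18}$$

**Divergence from fair training.** Given the task and the past, (4) and (5) are Gaussian with the same covariance. Their divergence is $|\theta^{t-1}-\omega|^2/(2n)$. By the chain rule,

$$\mathrm{KL}(\mathbb Q_K\|\mathbb Q_\emptyset)=\frac{|K|\,d}{2n}\sum_{t=1}^{80}s_{t-1}\le\frac{|K|\,d}n\sum_{t=1}^{80}\frac1t\le\frac{5|K|\,d}n\le\frac{40|K|H}n. \tag{19}$$

In what follows, let $\hat K=I\setminus\hat J$.

**Statement 1.** Let $q=\lfloor n/(4r)\rfloor\ge16$. Fix $4r$ disjoint blocks of $q$ clients, and form $K$ by choosing one client uniformly and independently from each block. Let $\mathbb Q$ be the joint law of $K$ and a run attacked by $K$. Let $\mathbb P$ be the joint law of $K$ and an independent fair run. Consider the event $E=\{|\hat K\triangle K|<r\}$.

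Fix $\hat K$. Any two choices of $K$ that satisfy $E$ differ in fewer than $r$ blocks, so they agree in at least $3r$ blocks. Under $\mathbb P$ the set $K$ is independent of $\hat K$, so

$$\mathbb P(E)\le2^{4r}q^{-3r}\le q^{-r}.$$

By (19) and the hypothesis on $H$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)\le160rH/n\le\frac r4\log q$. Then (17) gives

$$\mathbb Q(E)\le\frac14+\frac{\log2}{r\log q}\le\frac12.$$

By (18), with $\mathbb Q$-probability at least $2/5$ the model is acceptable and the audit makes at least $r$ mistakes. The same therefore holds for some fixed $K$.

**Statement 2.** If $\mathrm{err}_r\ge2/5$ there is nothing to prove. Otherwise, fix $K$ with $|K|=2r$ and let

$$E=\{W\in\mathcal W_\omega,\ |\hat K\triangle K|<r\}.$$

By (18), $\mathbb Q_K(E)\ge1/2$. Inequalities (17) and (19) then give

$$\mathbb Q_\emptyset(E)\ge\tfrac14\,e^{-2\,\mathrm{KL}(\mathbb Q_K\|\mathbb Q_\emptyset)}\ge\tfrac14\,e^{-160\,rH/n}.$$

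On $E$ the model is acceptable and $|\hat K|>r$. Under $\mathbb Q_\emptyset$ every accusation is a mistake, so $\mathrm{err}_r\ge\mathbb Q_\emptyset(E)$. ∎
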